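# An Ω(1/ε²) Space Lower Bound for Distinct Elements under Linear-Time Random Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Indyk and Woodruff proved that a one-pass algorithm needs $\Omega(1/\epsilon^2)$ space to approximate the number of distinct elements $F_0$. We show that the bound survives when the algorithm may read its input in any order, adaptively and repeatedly, provided that it runs in linear time.

Suppose that a randomized algorithm $(\epsilon,\delta)$-approximates $F_0$ on arrays of $n$ elements from a universe of size $m$, using at most $\kappa n$ probes in expectation, where $\kappa\ge2$. We prove that it needs $\gamma\min\{n,m,\epsilon^{-2}\ln(1/\delta)\}$ bits of space, where $\gamma=\kappa^{-O(\kappa)}$, for all $\epsilon\le\gamma$ and $\delta\le1/3$. For constant $\kappa$ this is tight whenever $\log m\le\epsilon^{-2}\ln(1/\delta)\le\min\{n,m\}$. For constant $\delta$ the restriction on $\epsilon$ can be dropped. The proof finds a two-party inner product problem inside the execution of the algorithm, at positions that depend on the input.

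## 1 Introduction

For an array $\mathbf a=a_1,\dots,a_n$ over a universe $[m]$, let $F_0(\mathbf a)$ be the number of distinct values that it contains. An algorithm *$(\epsilon,\delta)$-approximates* $F_0$ if, on every input, its output is within $\epsilon F_0$ of $F_0$ with probability at least $1-\delta$.

The memory needed for this task is well understood when the array is read from left to right. Indyk and Woodruff [12] proved an $\Omega(1/\epsilon^2)$ bound for one pass when $\epsilon$ is at least roughly $m^{-1/9}$. Woodruff [16] extended the range to $\epsilon\ge m^{-1/2}$, and Jayram and Woodruff [13] raised the bound to $\Omega(\epsilon^{-2}\log(1/\delta))$. Following Kane, Nelson and Woodruff [14], Błasiok [5] gave a one-pass algorithm with $O(\epsilon^{-2}\log(1/\delta)+\log m)$ bits, so the one-pass bound cannot be raised by more than a constant factor. For $p$ sequential passes, Chakrabarti and Regev [9] proved an $\Omega(1/(p\epsilon^2))$ bound. An information inequality of Hadar, Liu, Polyanskiy and Shayevitz [11] yields the factor $\log(1/\delta)$ in that setting too.

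All of these lower bounds depend on the order of access. They cut the array in two and use the fact that the algorithm rarely crosses the cut. A program that counts the distinct values in a stored table has no such limitation. It may sample, treat values as pointers, or return to entries that it found interesting, and it may cross any fixed cut at every step. The bounds above leave open whether such a program could run in linear time with far less than $1/\epsilon^2$ memory.

The closest earlier results for random access concern exact computation. Ajtai [1] showed that deciding in linear time whether $F_0=n$ requires linear space. Beame, Saks, Sun and Vee [4] strengthened this to the tradeoff $T=\Omega\big(n\sqrt{\log(n/S)/\log\log(n/S)}\big)$ between time $T$ and space $S$, and extended the method to randomized algorithms. These results bear on approximation when $\epsilon$ is about $1/n$, where they give a space bound of order $1/\epsilon$. Much stronger tradeoffs are known when $F_0$ must be output exactly for many windows of the array [2], but they rely on the number of outputs.

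We show that the full bound $\Omega(\epsilon^{-2}\log(1/\delta))$ holds for every linear-time random-access algorithm, once $\epsilon$ is below a constant and $n,m$ are large enough to accommodate the bound. To our knowledge, no bound quadratic in $1/\epsilon$ was known in this model.

### 1.1 Overview of techniques and technical results

Time is the expected number of probes. Computation, random bits and a clock are free (Definition 3).

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $\kappa\ge2$ and $\gamma=\kappa^{-C_0\kappa}$, and let $0<\epsilon\le\gamma$ and $0<\delta\le1/3$. Every random-access algorithm that $(\epsilon,\delta)$-approximates $F_0$ on $[m]^n$ in time at most $\kappa n$ uses space*
$$S\ \ge\ \gamma\cdot\min\Big\{n,\ m,\ \frac{\ln(1/\delta)}{\epsilon^2}\Big\}.$$

**Corollary 2** *Let $0<\epsilon<1$ and $R=\min\{n,m,\epsilon^{-2}\}$. Suppose that a random-access algorithm $(\epsilon,1/3)$-approximates $F_0$ on $[m]^n$ in time $T$ and space $S$. If $T=O(n)$ then $S=\Omega(R)$. More generally, if $R/S$ exceeds an absolute constant, then*
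$$T=\Omega\Big(n\,\frac{\log(R/S)}{\log\log(R/S)}\Big).$$

The theorem of [12] is the case of Corollary 2 in which the probes are $1,2,\dots,n$. For another example, let $n,m\ge\epsilon^{-2}$. Then space $\epsilon^{-1.99}$ forces $\Omega(n\log(1/\epsilon)/\log\log(1/\epsilon))$ probes as $\epsilon\to0$.

Like [12], we relate $F_0$ to an inner product of vectors held by two players, Alice and Bob. Here the players cannot be assigned positions in advance. Following work on branching programs [7, 3, 1, 4], we assign them stages of the computation. Alice receives a small fraction of the stages and reads a small fraction of the input. Nevertheless, some set $C$ of $c$ positions is never read by Bob. Alice's vector will lie in $C$.

The main difficulty is that $C$ depends on the input. For an input of length $N$, naming $C$ can reveal about $c\ln(N/c)$ nats of information on Bob's data. That is more than enough to destroy an inner product problem of dimension $c$. However, Bob determines $C$ without seeing its contents, so he cannot aim this information at the entries that collide with those of $C$.

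To use this, we divide the universe into groups, each occurring about $L$ times in the input, with $L$ much larger than $\ln(N/c)$. We leave unfixed the entries of Bob whose groups occur in $C$, after showing that Alice finds almost none of them. The entries that matter form a nearly random $1/L$ fraction of these, and so they carry only about a $1/L$ share of the revealed information.

Section 3.1 proves the inner product bound that we need. Sections 3.2 and 3.3, which contain the main new argument, extract the inner product from the computation. Section 3.4 hides a short hard input in an array of arbitrary length and chooses the parameters.

## 2 Preliminaries

### 2.1 Random-Access Algorithms

We use a form of the multi-way branching programs of Borodin and Cook [6].

**Definition 3** *A deterministic **random-access algorithm** with space $S\ge1$ has at most $2^S$ states, one of which is the start state. Some states are halting and carry an output. In a non-halting state, the state and the step number determine a position to probe. Together with the symbol found there, they determine the next state. A randomized algorithm is a distribution over deterministic ones. Its **time** is the maximum, over inputs, of the expected number of probes.*

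This model includes RAM programs with read-only input and $S$ bits of working storage, even with access to a random oracle. Up to one bit of space for halting, it includes $p$-pass streaming algorithms, with time $pn$.

### 2.2 Entropy Deficiency

Entropies are in nats. Let $X$ range over a finite set $\mathcal X$, which may be determined by another random variable $U$. The *deficiency* of $X$ given $U$ is
$$\operatorname{def}(X\mid U)=\mathbf E\ln|\mathcal X|-H(X\mid U)\ \ge\ 0 .$$
It is the average relative entropy between the conditional law of $X$ and the uniform law. We use the following standard facts.

* **(D1)** $\operatorname{def}(X,X'\mid U)=\operatorname{def}(X\mid U)+\operatorname{def}(X'\mid U,X)$.
* **(D2)** $\operatorname{def}(X\mid U)\le\operatorname{def}(X\mid U,W)\le\operatorname{def}(X\mid U)+H(W)$.
* **(D3)** A $\pm1$ variable $X$ satisfies $(\mathbf EX)^2\le2\operatorname{def}(X)$. If $X=(X_1,\dots,X_c)$ and $d_j$ is the total variation distance from uniform of $X_j$ given $U$, then $\sum_j\mathbf E\,d_j\le\sqrt{c\operatorname{def}(X\mid U)/2}$.
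* **(D4)** For distributions $P,Q$ we have $\ln\mathbf E_P\,e^f\ge\mathbf E_Qf-\mathrm{KL}(Q\|P)$. In particular, with $X^\circ$ uniform,
$$\mathbf E f(X,U)\le\operatorname{def}(X\mid U)+\max_u\ln\mathbf E\,e^{f(X^\circ,u)}.$$

Fact (D3) follows from Pinsker's inequality, (D1), (D2) and Cauchy–Schwarz.

### 2.3 Staged Programs

Let $k$ be an integer exceeding a sufficiently large absolute constant. Put $r=k^{15k}$, let $c\ge kr$ be an integer, and set
$$N=rc,\qquad L=k^2,\qquad M=N/L,\qquad \Sigma=[M]\times[L]\times\{\pm1\}.$$
The three parts of a symbol of $\Sigma$ are its *group*, *tag* and *sign*. The group and tag together form its *key*. There are $N$ keys and $2N$ symbols. The notation $o(\cdot)$ refers to $k\to\infty$ and is uniform in everything else.

**Definition 4** *A **staged program** has at most $e^{c/k}$ labels. Each label has an output value and $r$ decision trees on $\Sigma^N$. Each tree reads at most $kc$ positions and then accepts or rejects. For every input there is at most one label all of whose trees accept. If there is one, the input is **covered**, the label is its **trace**, and the program returns the output of that label.*

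A label will record the states of an algorithm at the ends of $r$ time intervals, and each tree will check one interval. This representation comes from [7, 3].

## 3 Reduction

### 3.1 Complexity of Estimating an Inner Product

Anti-concentration of inner products of independent high-entropy vectors is the core of the Gap-Hamming lower bound [9]; see also [11, 15]. We need a version with Gaussian tails under a bound on the average deficiency, and we give a direct proof. The use of $\cosh$ follows [9]. Exposing the two vectors in opposite orders is a familiar device in information complexity [8].

**Lemma 5** *Let $X,Y\in\{\pm1\}^\nu$ be independent. For every real $h$ and $|\lambda|\le1/2$,*
$$\mathbf E\cosh\big(\lambda(\langle X,Y\rangle-h)\big)\ \ge\ \exp\Big(\frac{\lambda^2}{4}\big(\nu-2\operatorname{def}(X)-2\operatorname{def}(Y)\big)\Big).$$

**Proof** Define
$$\tilde X_i=X_i-\mathbf E[X_i\mid X_{<i}],\qquad\tilde Y_i=Y_i-\mathbf E[Y_i\mid Y_{>i}],\qquad v_i=\mathbf E\tilde X_i^2\cdot\mathbf E\tilde Y_i^2,$$
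and let $v=\sum_iv_i$. By (D3), $1\ge\mathbf E\tilde X_i^2\ge1-2\operatorname{def}(X_i\mid X_{<i})$, and likewise for $Y$. Since $\alpha\beta\ge\alpha+\beta-1$ for $\alpha,\beta\in[0,1]$, fact (D1) gives
$$v\ge\nu-2\operatorname{def}(X)-2\operatorname{def}(Y).$$

Let $P$ be the law of $(X,Y)$, and put $\theta=\lambda/2$. Let $Q$ have density $\prod_i(1+\theta\tilde X_i\tilde Y_i)$ with respect to $P$. The density is positive, because $|\tilde X_i|,|\tilde Y_i|<2$ almost surely. If $\phi$ is a function of $X_{\le i}$ and $\psi$ is a function of $Y_{\ge i}$, then
$$\begin{aligned}\mathbf E_Q[\phi\psi]&=\sum_{I\subseteq[\nu]}\theta^{|I|}\,\mathbf E\Big[\phi\prod_{j\in I}\tilde X_j\Big]\,\mathbf E\Big[\psi\prod_{j\in I}\tilde Y_j\Big]\\&=\mathbf E\phi\,\mathbf E\psi+\theta\,\mathbf E[\phi\tilde X_i]\,\mathbf E[\psi\tilde Y_i].\end{aligned}$$
Indeed, the first expectation in the sum vanishes if $\max I>i$, and the second vanishes if $\min I<i$.

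Write $Z=\langle X,Y\rangle$. Taking $\phi=\psi=1$ shows that $Q$ is a probability distribution. Taking $(\phi,\psi)=(X_i,Y_i)$ and summing gives $\mathbf E_QZ=\mathbf EZ+\theta v$. Taking $(\phi,\psi)=(\tilde X_i,\tilde Y_i)$ and using $\ln(1+t)\le t$ gives $\mathrm{KL}(Q\|P)\le\theta^2v$. By (D4),
$$\ln\mathbf E\,e^{\lambda(Z-\mathbf EZ)}\ge\lambda\theta v-\theta^2v=\lambda^2v/4 .$$
The same bound holds for $-\lambda$. Hence $\mathbf Ee^{\lambda(Z-h)}\cdot\mathbf Ee^{-\lambda(Z-h)}\ge e^{\lambda^2v/2}$, and the lemma follows from the AM–GM inequality. ■

**Theorem 6** *Let the random variable $V$ determine an integer $\nu\le c$, and let $X,Y\in\{\pm1\}^\nu$ be independent given $V$. Suppose that*
$$\mathbf E\nu\ge c/3\qquad\text{and}\qquad\operatorname{def}(X\mid V)+\operatorname{def}(Y\mid V)\le c/48 .$$
*Then for every function $h$ of $V$ and every $u$ with $9\le u\le\sqrt c/2$,*
$$\Pr\big[\,|\langle X,Y\rangle-h|>u\sqrt c/64\,\big]\ \ge\ 8e^{-4u^2}.$$

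**Proof** Let $\mathcal E$ be the event in the statement. Draw independent uniform signs $\omega_i$, and put $W=\sum_i\omega_iX_iY_i$. Averaging over the signs gives, for $\mu\ge0$,
$$\mathbf E\,e^{\mu|W|}\le2e^{\mu^2c/2}.\tag{1}$$

Let $V'$ consist of $V$, the signs $\omega$, and all pairs $(X_i,Y_i)$ with $\omega_i=-1$. Let $X^+,Y^+$ be the remaining coordinates. They are independent given $V'$, and their expected length is at least $c/6$. By conditional independence and (D1), their deficiencies given $V'$ sum to at most $c/48$.

The quantities $\langle X,Y\rangle$, $\langle X^+,Y^+\rangle$ and $W$ differ by functions of $V'$. In particular, $\langle X,Y\rangle-h=W-h_1$ for some function $h_1$ of $V'$. Let $h_2$ be the point of $[-u\sqrt c,u\sqrt c]$ nearest to $h_1$, and put $\lambda=u/\sqrt c$. Lemma 5, applied for each value of $V'$, and Jensen's inequality give
$$\mathbf E\cosh(\lambda(W-h_2))\ge\exp\Big(\frac{\lambda^2}4\Big(\frac c6-\frac c{24}\Big)\Big)=e^{u^2/32}.$$

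Outside $\mathcal E$ we have $|W-h_2|\le\max\{u\sqrt c/64,\ |W|-u\sqrt c\}$. On $\mathcal E$ we have $|W-h_2|\le|W|+u\sqrt c$. By (1) and Cauchy–Schwarz,
$$e^{u^2/32}\le e^{u^2/64}+2e^{-u^2/2}+\sqrt{2\Pr[\mathcal E]}\;e^{2u^2}.$$
Since $e^{u^2/64}\ge3$, the last term is at least $9-3-2=4$. This proves the theorem. ■

### 3.2 Dividing the Stages Between Two Players

Throughout Sections 3.2 and 3.3, fix a staged program that covers at least a $0.99$ fraction of $\Sigma^N$. The first step is a second-moment argument of the kind used in [3, 4].

**Lemma 7** *There is a set $\Phi\subseteq[r]$ with $|\Phi|\le k^{-6}r$ such that at least a $0.98$ fraction of the inputs are **good**, in the following sense. The input is covered, and at least $c$ positions are read by no tree of its trace with index outside $\Phi$.*

**Proof** Put each index into $\Phi$ independently with probability $k^{-7}$. The size bound fails with probability at most $1/k$.

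Fix a covered input. The trees of its trace make at most $kN$ reads in total, so at least $N/2$ positions are each read by at most $2k$ trees. Let $\xi$ count those among them whose readers all lie in $\Phi$. Then
$$\mathbf E\xi\ge k^{-14k}N/2=k^kc/2 .$$
Each of these positions shares a reader with at most $2k^2c$ others, so $\operatorname{Var}\xi\le3k^2c\,\mathbf E\xi$. By Chebyshev's inequality,
$$\Pr[\xi<c]\le\Pr[\xi<\mathbf E\xi/2]\le24k^{2-k}\le1/k .$$
Thus a random input and a random $\Phi$ meet all the requirements with probability at least $0.99-2/k\ge0.98$. Some fixed $\Phi$ does as well. ■

Fix such a $\Phi$. For each label, the trees with indices in $\Phi$ belong to Alice and the rest belong to Bob. On any input, Alice's trees together read at most $|\Phi|kc\le k^{-5}N$ positions.

From now on let $\mathbf a$ be a uniformly random good input. Let $\Pi$ be its trace, let $C$ be the first $c$ positions that Bob leaves unread, and put $\Lambda=(\Pi,C)$. Write $b=(b_1,\dots,b_c)$ for the symbols in $C$, and $x\in\Sigma^{N-c}$ for the other symbols. Set
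$$\sigma=c/k+1=o(c),\qquad A=\ln\binom Nc\le c\ln(er)=o(Lc).$$

**Lemma 8** *We have $\operatorname{def}(x,b\mid\Lambda)\le\sigma+A$ and $\operatorname{def}(b\mid\Lambda,x)\le\sigma$.*

**Proof** We have $H(\mathbf a)\ge N\ln|\Sigma|-1$ and $H(\Lambda)\le c/k+A$. This gives the first bound.

For the second, fix a label $\pi$. Each pair $(C,x)$ that can occur with $\pi$ defines a subcube of $|\Sigma|^c$ inputs. Bob's trees for $\pi$ behave identically throughout this subcube, since they do not read $C$. Any input in the subcube therefore determines $C$, and hence $x$. So these subcubes are disjoint, and there are at most $|\Sigma|^{N-c}$ of them. It follows that $H(\Lambda,x)\le c/k+(N-c)\ln|\Sigma|$, and
$$H(b\mid\Lambda,x)=H(\mathbf a)-H(\Lambda,x)\ge c\ln|\Sigma|-\sigma.\qquad■$$

Call $j\in[c]$ *spoiled* if the group of $b_j$ also occurs at another position of $C$, or at a position outside $C$ that Alice reads. Let $J$ be the set of spoiled indices.

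To bound $|J|$, we spread the cost $A$ of naming $C$ over several independent copies of $b$. A similar use of many instances to neutralize advice appears in lower bounds for function inversion; see [10].

**Lemma 9** *We have $\mathbf E|J|=o(c)$ and $H(J)=o(c)$.*

**Proof** Given $(\Lambda,x)$, draw $b^1,\dots,b^L$ independently from the conditional law of $b$. By Lemma 8,
$$\operatorname{def}(x,b^1,\dots,b^L\mid\Lambda)\le A+(L+1)\sigma .$$
Run Alice's trees for $\Pi$ on each input $(x,b^\ell)$, and let $J^\ell$ be the resulting spoiled set. Each $J^\ell$ has the law of $J$.

List the $Lc$ entries of $b^1,\dots,b^L$ in order. Let $D$ count the entries whose group has appeared earlier in the list. Let $G$ count the positions outside $C$ that are read in at least one run and whose group appears in the list. At most $2D$ entries share their group with another entry. Every other spoiled entry accounts for a different position counted by $G$. Hence
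$$\sum_\ell|J^\ell|\le2D+G .$$

Now fix $\Lambda$, and evaluate $D$ and $G$ on independent uniform strings $x,b^1,\dots,b^L$. Put $p=Lc/M=k^4/r$. Each entry repeats an earlier group with conditional probability at most $p$. Therefore
$$\mathbf Ee^{2D}\le(1+(e^2-1)p)^{Lc}\le e^{7pLc}.$$
Once the list is fixed, the $L$ runs form one decision tree on $x$ of depth at most $Lk^{-5}N$. Each newly read position has a listed group with conditional probability at most $p$. Thus, for every list,
$$\mathbf Ee^{G}\le\exp(2pLk^{-5}N)=e^{2Lc/k}.$$

Returning to the true distribution, (D4) gives
$$L\,\mathbf E|J|\le A+(L+1)\sigma+7pLc+2Lc/k=o(Lc).$$
Finally, $H(J)\le c\,H_2(\mathbf E|J|/c)=o(c)$, by subadditivity of entropy and concavity of the binary entropy function $H_2$. ■

### 3.3 Embedding the Inner Product

Let $B$ be the set of positions outside $C$ whose group equals that of some $b_j$ with $j\notin J$. By the definition of $J$, Alice reads no position of $B$. Let $g$ list the groups of all $N$ positions, and let $y_i$ be the tag and sign at position $i$. Define
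$$U=\big(\Lambda,\ g,\ J,\ (y_i)_{i\notin B\cup C}\big).$$
The triple $(\Lambda,g,J)$ determines $B$.

**Lemma 10** *Given $U$, the strings $y_C$ and $y_B$ are independent. Moreover,*
$$\operatorname{def}(y_C\mid U)=o(c)\qquad\text{and}\qquad\operatorname{def}(y_B\mid U)=o(Lc).$$

**Proof** Take two good inputs $\mathbf a',\mathbf a''$ with the same value of $U$. Form the input that agrees with $\mathbf a'$ on $C$, with $\mathbf a''$ on $B$, and with both elsewhere. On this input Alice's trees behave as on $\mathbf a'$, and Bob's trees behave as on $\mathbf a''$. So the new input is good and has the same trace, the same $C$ and the same $J$. It therefore has the same $U$. The good inputs with a given value of $U$ thus form a product set. Since $\mathbf a$ is uniform on that set, independence follows.

The variable $U$ is a function of $(\Lambda,x,g_C,J)$. By (D1) and (D2),
$$\operatorname{def}(y_C\mid U)\le\operatorname{def}(y_C\mid\Lambda,x,g_C,J)\le\operatorname{def}(b\mid\Lambda,x)+H(J).$$
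The same two facts give
$$\operatorname{def}(y_B\mid U)\le\operatorname{def}(y\mid\Lambda,g,J)\le\operatorname{def}(x,b\mid\Lambda)+H(J).$$
Now apply Lemmas 8 and 9. ■

The deficiency on Bob's side may still be much larger than $c$. The next lemma divides it by $L$.

**Lemma 11** *There are functions $V,X,Y$ of $\mathbf a$ that satisfy the hypotheses of Theorem 6, such that $V$ determines both $\Pi$ and $F_0(\mathbf a)+\frac12\langle X,Y\rangle$.*

**Proof** Call a key *single* if exactly one position outside $C$ has that key. Let $U'$ consist of $U$, the tags of all positions of $B$, and the signs of those positions of $B$ whose keys are not single. Then $U'$ determines the set
$$I=\{(j,t):\ j\notin J\text{, and the key with the group of }b_j\text{ and tag }t\text{ is single}\}.$$
For $(j,t)\in I$, let $Y^*_{j,t}$ be the sign at the position outside $C$ with this key. These are exactly the signs in $B$ that $U'$ omits.

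Given $U$, the variable $U'$ is a function of $y_B$. By Lemma 10 and (D1), $y_C$ and $Y^*$ are independent given $U'$, and
$$\operatorname{def}(y_C\mid U')=o(c),\qquad\operatorname{def}(Y^*\mid U')=o(Lc).\tag{2}$$

Let $\tau_j$ be the tag of $b_j$. Put $K=\{j:(j,\tau_j)\in I\}$ and $\nu=|K|$. Let $V$ consist of $U'$, all the tags $\tau_j$, and the signs of the $b_j$ with $j\notin K$. For $j\in K$, let $X_j$ be the sign of $b_j$ and let $Y_j=Y^*_{j,\tau_j}$.

Given $U'$, the variable $V$ is a function of $y_C$. Hence $X$ and $Y$ are independent given $V$, and $Y^*$ has the same law given $V$ as given $U'$. Also $\operatorname{def}(X\mid V)=o(c)$, by (D1) and (2). Three things remain to be checked.

*The deficiency of $Y$.* Fix a value of $U'$, and order $I$ lexicographically. Let $\beta_{j,t}$ be the deficiency of $Y^*_{j,t}$ given all earlier coordinates of $Y^*$, and put $\beta_{j,t}=0$ for $(j,t)\notin I$. These numbers lie in $[0,1]$, depend only on $U'$, and sum to the deficiency of $Y^*$ for this value of $U'$.

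By (D1) and (D2), the deficiency of $Y$ for a given value of $V$ is at most $\sum_j\beta_{j,\tau_j}$. We compare each $\tau_j$ with a uniform tag using (D3). By (2),
$$\operatorname{def}(Y\mid V)\le\frac{\operatorname{def}(Y^*\mid U')}{L}+\sqrt{\frac c2\operatorname{def}(\tau\mid U')}=o(c).$$
So the deficiencies of $X$ and $Y$ given $V$ sum to at most $c/48$ for large $k$.

*The dimension.* In a uniform input, the expected number of keys that occur exactly once is $N(1-1/N)^{N-1}\ge N/e$. In a uniform good input it is therefore at least $(1/e-0.02)N$. All but at most $c$ of these keys are single. The set of single keys is a function of $x$. By (D3) and Lemma 8, the expected number of $j$ for which the key of $b_j$ is single is at least
$$\Big(\frac1e-0.02-\frac1r\Big)c-\sqrt{c\sigma/2}.$$
Each such $j$ lies in $K$ unless it is spoiled. Since $1/e-0.02>1/3$, Lemma 9 gives $\mathbf E\nu\ge c/3$ for large $k$.

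*The value of $F_0$.* For $j\in K$, the key of $b_j$ occurs exactly twice in $\mathbf a$, with signs $X_j$ and $Y_j$. It contributes $(3-X_jY_j)/2$ distinct symbols. Every other position either has its symbol recorded in $V$, or has a key that occurs only once in $\mathbf a$. In the latter case it contributes one symbol whatever its sign. So $V$ determines $F_0(\mathbf a)+\frac12\langle X,Y\rangle$. It also contains $\Pi$. ■

**Corollary 12** *Suppose that a staged program covers at least a $0.99$ fraction of $\Sigma^N$, and let $9\le u\le\sqrt c/2$. With probability at least $7e^{-4u^2}$, a uniform input is covered and the output differs from $F_0$ by more than $u\sqrt c/128$.*

**Proof** By Lemma 11, on good inputs the output minus $F_0$ equals $\frac12(\langle X,Y\rangle-h)$ for a function $h$ of $V$. Apply Theorem 6, and recall that a uniform input is good with probability at least $0.98$. ■

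### 3.4 Reduction to Distinct Elements in Long Arrays

**Proof of Theorem 1** We may assume that $\delta\le e^{-400}$. Otherwise, interleave a constant number of independent copies of the algorithm and output their median. This multiplies time and space by constants, which are absorbed into $C_0$.

Let $k$ be the least integer that is at least $10^4\kappa$ and is large enough for the preceding sections. Thus $k=O(\kappa)$. With $r=k^{15k}$, put
$$R=\min\{n,m,\epsilon^{-2}\ln(1/\delta)\},\qquad c=\Big\lfloor\frac{R}{2^{18}r^2}\Big\rfloor .$$
Choose $C_0$ so that $\gamma\le1/(2^{19}kr^3)$. We will show that $S>c/(kr)$. Since also $S\ge1$, this gives
$$S\ge\frac{c+1}{2kr}\ge\gamma R .$$
Suppose instead that $S\le c/(kr)$. Then $c\ge kr$, so the parameters of Section 2.3 are defined. They satisfy $N<n$ and $2N+1\le m$.

*Padding.* Identify $\Sigma$ and one further *blank* symbol with elements of $[m]$. Choose $N$ disjoint blocks of the array, each with $w=\lfloor n/N\rfloor\ge n/(2N)$ cells. In each block choose one *active* cell, uniformly and independently. Given $\mathbf a\in\Sigma^N$, write $a_i$ in the active cell of block $i$, and write blanks everywhere else. The padded array has $F_0(\mathbf a)+1$ distinct elements.

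Divide the start of the computation into $r$ stages, each of
$$\rho=\lceil600\kappa n/r\rceil\le601\kappa n/r$$
steps. An algorithm that has halted stays in its state. By Markov's inequality, the algorithm fails to halt within these stages with probability at most $1/600$.

*Each stage finds few active cells.* Fix $\mathbf a$, the coins, a stage, and a state at the beginning of that stage. Suppose that the stage probes at least $kc$ distinct active cells. Let $\Theta$ be the set of steps at which the first $kc$ of them are discovered.

The set $\Theta$ determines these cells, because it allows us to replay the run. At a step in $\Theta$, the answer is $a_i$, where $i$ is the block probed. At any other step up to the last one in $\Theta$, the cell is either blank or already known to be active. Any $kc$ specified distinct cells are all active with probability at most $w^{-kc}$. Since $\rho/w\le1202\kappa c$, the probability of probing $kc$ distinct active cells is at most
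$$\binom{\rho}{kc}w^{-kc}\le\Big(\frac{e\rho}{kcw}\Big)^{kc}\le2^{-kc}.$$
As $r,S\le c$, a union bound over stages and states gives total probability at most $r2^S2^{-kc}\le1/600$.

*The staged program.* Fix the coins and the active cells. A label is a sequence of states $(s_1,\dots,s_r)$ with $s_r$ halting. Its output is the output of $s_r$ minus one. Let $s_0$ be the start state. The $\ell$-th tree simulates stage $\ell$ from $s_{\ell-1}$, reading $a_i$ when the active cell of block $i$ is first probed. It rejects if more than $kc$ reads would be needed. Otherwise it accepts exactly when the stage ends in $s_\ell$.

There are at most $2^{rS}\le e^{c/k}$ labels, and only the true sequence of states can be accepted by all its trees. So this is a staged program.

Let $\mathbf a$ be uniform. Averaged over the coins and active cells, $\mathbf a$ is uncovered with probability at most $1/300$, and the algorithm errs with probability at most $\delta$. By two applications of Markov's inequality, some choice of coins and active cells has both of the following properties:

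* The program covers at least a $0.99$ fraction of $\Sigma^N$.
* With probability at most $3\delta$, the input is covered and the output differs from $F_0(\mathbf a)$ by more than $\epsilon(N+1)$.

*The contradiction.* Set $u=\frac12\sqrt{\min\{c,\ln(1/\delta)\}}$, so that $9\le u\le\sqrt c/2$. The assumption $\epsilon\le\gamma$ gives $512\epsilon r\le1$. The choice of $c$ gives $512\epsilon r\sqrt c\le\sqrt{\ln(1/\delta)}$. Together these say that $512\epsilon r\sqrt c\le2u$, and hence
$$\epsilon(N+1)\le2\epsilon rc\le u\sqrt c/128 .$$
By Corollary 12, the event in the second property has probability at least $7e^{-4u^2}\ge7\delta$. This is a contradiction. ■

**Proof of Corollary 2** Put $\kappa=\max\{2,T/n\}$ and $\gamma=\kappa^{-C_0\kappa}$. If $\epsilon\le\gamma$, Theorem 1 gives $S\ge\gamma R$. Otherwise $R\le\gamma^{-2}\le\gamma^{-2}S$. In both cases $R/S\le\kappa^{2C_0\kappa}$, which implies both claims. ■

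## 4 Conclusions

The quadratic dependence on $1/\epsilon$ found by Indyk and Woodruff holds for all linear-time algorithms, whatever their order of access. Fix $\kappa\ge2$, let $\epsilon$ be small enough in terms of $\kappa$, and suppose that $\delta\le1/3$ and $\log m\le\epsilon^{-2}\ln(1/\delta)\le\min\{n,m\}$. By Theorem 1 and [5], the optimal space for algorithms with $\kappa n$ probes is then $\Theta(\epsilon^{-2}\log(1/\delta))$, and a single sequential pass attains it.

Two limitations remain. First, our bound decays as $\kappa^{-O(\kappa)}$, whereas the bound of [9] for $p$ sequential passes decays only as $1/p$. That bound is therefore still stronger for a growing number of sequential passes, and we do not claim that our dependence on $\kappa$ is optimal. Second, we obtain the factor $\log(1/\delta)$ only for $\epsilon\le\gamma$, because the embedded inner product involves only a $\kappa^{-O(\kappa)}$ fraction of the distinct elements. We leave open the case of large constant $\epsilon$ and very small $\delta$.

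## References

[1] M. Ajtai. Determinism versus nondeterminism for linear time RAMs with memory restrictions. *Journal of Computer and System Sciences*, 65(1), 2002.

[2] P. Beame, R. Clifford, and W. Machmouchi. Element distinctness, frequency moments, and sliding windows. In *FOCS*, 2013.

[3] P. Beame, T. S. Jayram, and M. Saks. Time-space tradeoffs for branching programs. *Journal of Computer and System Sciences*, 63(4), 2001.

[4] P. Beame, M. Saks, X. Sun, and E. Vee. Time-space trade-off lower bounds for randomized computation of decision problems. *Journal of the ACM*, 50(2), 2003.

[5] J. Błasiok. Optimal streaming and tracking distinct elements with high probability. *ACM Transactions on Algorithms*, 16(1), 2020.

[6] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2), 1982.

[7] A. Borodin, A. Razborov, and R. Smolensky. On lower bounds for read-$k$-times branching programs. *Computational Complexity*, 3, 1993.

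[8] M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

[9] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41(5), 2012.

[10] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.

[11] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[12] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. In *FOCS*, 2003.

[13] T. S. Jayram and D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. *ACM Transactions on Algorithms*, 9(3), 2013.

[14] D. Kane, J. Nelson, and D. Woodruff. An optimal algorithm for the distinct elements problem. In *PODS*, 2010.

[15] A. Rao and A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374, 2022.

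[16] D. Woodruff. Optimal space lower bounds for all frequency moments. In *SODA*, 2004.
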